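\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\nb}{\overline n}

\title{\bf Decidability of PAC Sample Complexity\\ without Quantifier Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Gandolfi's theorem that the sample complexity of agnostic PAC learning can be computed exactly when the size of the support of the probabilities is bounded in advance. The original proof rests on the Tarski--Seidenberg Theorem. We replace it by a dimension count and the vanishing of the gradient at an interior maximum, which together show that a learner need only be tested on a computable finite grid of rational probabilities. The procedure remains far from practical.
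\end{abstract}

\section{Introduction}

Whether a class is learnable can be independent of ZFC: this happens for learning the maximum (EMX) with respect to finitely supported probabilities \cite{BD}. In response, \cite{Ga} showed that a uniform bound on the size of the supports makes the exact sample complexity decidable. The argument expresses the failure of a learner by polynomial equations and inequalities, and then appeals to quantifier elimination over the reals. Nearly all of its mathematical content lies in that appeal.

Much less is needed, because failure can be expressed by \emph{strict} inequalities alone. If these have a solution, they have one on every sufficiently fine grid, and the only problem is to know how fine. To find out, we multiply the inequalities into a single polynomial $W$ in $k$ variables. The $k+1$ polynomials $W,\partial_1W,\dots,\partial_kW$ satisfy an algebraic relation, which Gaussian elimination finds, and a sufficient mesh can be read off its coefficients. The whole argument is in Section \ref{strict}. It uses no projections of semi-algebraic sets, real root counting, resultants or ideals.

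Grid bounds of this kind are known consequences of real algebraic geometry \cite{BPR}, and several of our steps are borrowed. Maximizing the product of the constraints is part of the critical point method (see \cite{Vo}, Lemma 5.1, which follows Renegar). The closest arguments known to us are the lower bounds for positive minima in \cite{JP} and, in compact form, in \cite{Me}, Lemma 2. Like them, we perturb an extremum, keep the lowest order term in the perturbation, and finish with Cauchy's root bound. They obtain their equation from a perturbation of higher degree, a basis of the resulting quotient algebra over a field of rational functions, and the characteristic polynomial of a multiplication map. Our simplification is to replace that construction by a linear perturbation and the classical counting proof of algebraic dependence. That an optimal value depends algebraically on a linear cost is familiar from projective duality \cite{RS}.

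For infinite feature sets, \cite{Ga} transports one support at a time into a fixed finite set. This tests a given learner on a given support, but leaves infinitely many learners to examine. We complete this step by the usual reduction to order-invariant rules, as in \cite{MSM} and \cite{NS}. Ramsey's Theorem, needed only there, is the one result beyond elementary algebra, calculus and probability on which the proof depends. Sections \ref{complexity} and \ref{discussion} are not part of the proof.

\section{Strict polynomiality of failure and sample complexity}\label{main}

Let $\X$ be a set of features, $\Y$ a finite set of labels and $\HH\subseteq\Y^{\X}$ a hypothesis class, all nonempty. A loss $L:\Y\times\Y\to[0,\infty)$ defines $\ell(h,(x,y))=L(h(x),y)$. Let $\mathcal P^*$ be the class of all probabilities on $\X\times\Y$ supported on at most $\nb$ points, and put $\E_P(h)=\sum_zP(z)\ell(h,z)$. For $m\geq1$, a potential $m$-learner is any map $G:(\X\times\Y)^m\to\HH$. Given $\epsilon,\delta>0$, we say that $P$ \emph{violates} $G$ if
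\begin{equation}\label{violate}
P^m\Big\{S:\ \E_P(G(S))>\min_{h\in\HH}\E_P(h)+\epsilon\Big\}>\delta .
\end{equation}
The minimum exists because $\E_P$ takes finitely many values. If no $P\in\mathcal P^*$ violates $G$, then $G$ is an $(m,\epsilon,\delta)$-learner. Since extra observations can be ignored, the {\bf sample complexity} $m_{\HH}$ is simply the least $m$ for which such a learner exists.

Our algorithms use only arithmetic operations and comparisons on $\epsilon$, $\delta$ and the values of $L$. They are therefore ordinary algorithms for rational or real algebraic data, and they apply to arbitrary real data if those operations are taken as primitive.

\begin{theorem}\label{thm}
The sample complexity $m_{\HH}$ with respect to $\mathcal P^*$ is finite, and an algorithm computes it from $\nb,\epsilon,\delta,\Y,L$ in each of the following cases:
\begin{itemize}
\item[(a)] $\X$ is finite and $\HH$ is any class, both being listed in the input;
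\item[(b)] $\X$ is any infinite set and $\HH=\Y^{\X}$.
\end{itemize}
\end{theorem}

This is Theorem 2.1 of \cite{Ga} with its input made explicit: the proof there takes an arbitrary feature set, a finite label set and the class of all maps. Case (a) also contains EMX on a finite set, with $\Y=\{0,1\}$ and $L(a,y)=1-a$. Proposition \ref{limits} shows that the statement would be false for arbitrary classes on infinite sets.

\begin{proof}
\emph{A learner exists for large $m$.} Let $\widehat P$ be the empirical measure of the sample, $D=\sum_z|\widehat P(z)-P(z)|$ and $B=\max L$. Each $\widehat P(z)$ has mean $P(z)$ and variance at most $1/m$, so the mean of $D$ is at most $\nb/\sqrt m$. As $|\E_{\widehat P}(h)-\E_P(h)|\le BD$ for every $h$, a minimizer of $\E_{\widehat P}$ is within $2BD$ of minimizing $\E_P$. By Markov's inequality, $2BD>\epsilon$ has probability at most $2B\nb/(\epsilon\sqrt m)$, which is less than $\delta$ for large $m$. So it suffices to decide, for $m=1,2,\dots$ in turn, whether a learner exists.

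\medskip
\emph{Case (a).} Fix a potential $m$-learner $G$ and a set $T=\{z_0,\dots,z_k\}\subseteq\X\times\Y$ of $k+1\le\nb$ points. Take unknowns $p_1,\dots,p_k$, and write $p_0$ for $1-p_1-\dots-p_k$. Some probability with support $T$ violates $G$ if and only if, for some $h\in\HH$ and $A\subseteq T^m$, there is a solution of
\begin{equation}\label{system}
\begin{cases}
p_i>0 & \text{for } i=0,\dots,k,\\[2pt]
\sum_{i=0}^k p_i\big(\ell(G(S),z_i)-\ell(h,z_i)\big)>\epsilon & \text{for } S\in A,\\[2pt]
\sum_{(z_{i_1},\dots,z_{i_m})\in A}\ p_{i_1}\cdots p_{i_m}>\delta .
\end{cases}
\end{equation}
Indeed, if $P$ violates $G$, take $p_i=P(z_i)$, let $h$ minimize $\E_P$, and let $A$ be the event in \eqref{violate}, restricted to $T^m$. Conversely, a solution defines a probability for which the event in \eqref{violate} contains $A$, and so has probability greater than $\delta$. No condition is needed on the samples outside $A$.

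All the inequalities in \eqref{system} are strict, and all its solutions lie in $[0,1]^k$, so Theorem \ref{grid} below decides whether it is solvable. There are finitely many choices of $G,T,h,A$. Hence we can decide which potential $m$-learners are learners.

\medskip
\emph{Case (b).} Order $\X$ linearly. For a sample $S=((x_1,y_1),\dots,(x_m,y_m))$ and a point $x_0$, the \emph{pattern} of $(S,x_0)$ consists of the labels $y_1,\dots,y_m$ and the relations $<,=,>$ among $x_0,\dots,x_m$. A \emph{rule} is a map $\rho$ from patterns to $\Y$. On any linearly ordered feature set it defines a potential learner by
\[
G_\rho(S)(x_0)=\rho(\text{pattern of }(S,x_0)).
\]
There are finitely many rules, and case (a) lets us test each of them on $[\nb]=\{1,\dots,\nb\}$ with the class $\Y^{[\nb]}$. We claim that a learner on $\X$ exists if and only if some rule passes this test.

Note that if $F$ is the set of features in the support of $P$, then $|F|\le\nb$, and \eqref{violate} involves only samples and predictions on $F$. An increasing injection $F\to[\nb]$ thus carries a violation of $G_\rho$ on $\X$ to one on $[\nb]$. So a rule which passes the test is a learner on $\X$.

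Conversely, let $G$ be a learner on $\X$. Color each subset $\{a_0<\dots<a_m\}$ of $\X$ by the table of the values
\[
G\big((a_{i_1},y_1),\dots,(a_{i_m},y_m)\big)(a_{i_0}),\qquad 0\le i_0,\dots,i_m\le m,\quad y_1,\dots,y_m\in\Y .
\]
Ramsey's Theorem \cite{Ra} states that, if the $(m+1)$-subsets of an infinite set are colored with finitely many colors, there are arbitrarily large finite sets whose $(m+1)$-subsets all have the same color. Take such a set with $\nb+m$ points, and let $V$ consist of its $\nb$ smallest points. The features of any $(S,x_0)$ over $V$ can be completed to an $(m+1)$-subset using the $m$ largest points. Then $G(S)(x_0)$ is an entry of the common table, in a position determined by the pattern. So $G$ agrees on $V$ with some $G_\rho$, and since $V$ is order isomorphic to $[\nb]$, the rule $\rho$ passes the test.
\end{proof}

The order on $\X$ plays a real role, even with a single observation.

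\begin{example}
In case (b), take $\Y=\{0,1\}$, the $0$--$1$ loss, $\nb=2$, $\epsilon=1/3$ and $\delta=2/3$. On observing $(x,y)$, predict $y$ at $x$ and above it, and $1-y$ below it. This rule never fails on a point mass. If there are two atoms with the same feature, it can fail only on observing the lighter one. If their features differ, exactly one of the two observations leads to a wrong prediction at the other atom. This counts as a failure only if the other atom has mass greater than $1/3$, so failure has probability less than $2/3$. Thus $m_{\HH}=1$.

A rule blind to the order predicts some label $f(y)$ at all unobserved points. For each of the four maps $f$ there are $y,y'$ with $f(y)\ne y'$ and $f(y')\ne y$. The rule then fails surely on two distinct, equally likely features with these labels.
\end{example}

\section{Decidability of finitely many strict polynomial inequalities by linear algebra}\label{strict}

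It remains to handle systems like \eqref{system}. For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients.

\begin{theorem}\label{grid}
Let $g_1,\dots,g_r$ be real polynomials in $k$ variables such that
\[
U=\{p\in\mathbb R^k:\ g_1(p)>0,\dots,g_r(p)>0\}\subseteq[0,1]^k .
\]
From their coefficients one can compute an integer $N\ge1$ such that $U$, if nonempty, meets the grid $\{0,\frac1N,\dots,1\}^k$. Hence it is decidable whether $U$ is empty.
\end{theorem}

\begin{proof}
We may assume $k\ge1$. Let $d\geq1$ bound the degrees of the $g_j$, rescale them by positive constants so that $\|g_j\|\le1$, and put $W=g_1\cdots g_r$.

\medskip
\emph{Computing $N$.} Let $s=((k+1)rd)^k+1$. The $s^{k+1}$ products
\[
W^{e_0}(\partial_1W)^{e_1}\cdots(\partial_kW)^{e_k},\qquad 0\le e_0,\dots,e_k<s,
\]
have degree less than $(k+1)rds$, so they lie in a space of dimension at most $((k+1)rds)^k<s^{k+1}$. Gaussian elimination therefore finds a nonzero polynomial $Q(w,u_1,\dots,u_k)$ such that
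\begin{equation}\label{relation}
Q\big(W(p),\nabla W(p)\big)=0\quad\text{for all }p .
\end{equation}
Rescale $Q$ so that its nonzero coefficients have absolute value at least $1$, and take any integer $N>d\|Q\|$.

\medskip
\emph{An equation for the maximum of $W$.} Suppose that $U$ is nonempty. Its closure $\overline U$ is compact. We have $0<W\le1$ on $U$, and $W=0$ on $\overline U\setminus U$, where some $g_j$ vanishes. So $W$ attains its maximum $\mu\in(0,1]$ over $\overline U$ at a point $p^*\in U$.

Fix $v\in\mathbb R^k$, and for $t>0$ let $p^t$ maximize $W(p)-t\,v\cdot p$ over $\overline U$. Comparison with $p^*$ gives
\[
\mu-t\textstyle\sum_i|v_i|\ \le\ W(p^t)\ \le\ \mu .
\]
Thus $W(p^t)\to\mu$ as $t\to0$. For small $t$ we have $W(p^t)>0$, so $p^t$ lies in the open set $U$, and therefore $\nabla W(p^t)=tv$.

Write $Q=\sum_\alpha q_\alpha(w)u^\alpha$, and let $a$ be the least total degree $|\alpha|$ with $q_\alpha\ne0$. At $p^t$, identity \eqref{relation} reads $\sum_\alpha t^{|\alpha|}q_\alpha(W(p^t))v^\alpha=0$. Dividing by $t^a$ and letting $t\to0$, we get
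\[
\sum_{|\alpha|=a}q_\alpha(\mu)\,v^\alpha=0 .
\]
This holds for every $v$, so $q_\alpha(\mu)=0$ whenever $|\alpha|=a$. In particular, $\mu$ is a root of some nonzero $q_\alpha$.

\medskip
\emph{Rounding to the grid.} Dividing this equation by a power of $\mu$ gives $c_0+c_1\mu+\dots+c_b\mu^b=0$, where the $c_i$ are coefficients of distinct monomials of $Q$ and $c_0\neq0$. As $\mu\le1$, it follows that $1\le|c_0|\le\mu\|Q\|$. All the factors of $W(p^*)=\mu$ lie in $(0,1]$, so
\[
g_j(p^*)\ \ge\ \mu\ \ge\ 1/\|Q\|\ >\ d/N\qquad\text{for every } j.
\]
Round each coordinate of $p^*$ down to a multiple of $1/N$. A monomial of degree at most $d$ changes by at most $d/N$, and hence so does each $g_j$. The rounded point is still in $U$.
\end{proof}

\section{Computational complexity}\label{complexity}

The proof needs no estimate on $Q$, since the algorithm computes it, but one is easily obtained. Let $k\ge1$, let the $g_j$ have integer coefficients with $\|g_j\|\le C$ for an integer $C\ge2$, and rescale them by $1/C$. The linear system for $Q$ has $\nu=s^{k+1}$ unknowns. After multiplication by $C^{r(k+1)s}$, its entries are integers of absolute value at most $M=(rdC^r)^{(k+1)s}$. Cramer's rule gives a nonzero integer solution with $\|Q\|\le\nu(\nu M)^\nu$, so one can take
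\[
\log N\le((k+1)rd)^{O(k^2)}\log C .
\]
In \eqref{system} we have $k<\nb$, $d\le m$ and $r\le\nb^{\,m}+\nb+1$. The resulting bound on the size of the grid is doubly exponential in a polynomial in $m$ and $\nb$. The gain is in the proof: as a method for solving each system, \cite{BPR} is much faster.

\section{Discussion and conclusions}\label{discussion}

In \cite{Ga} it is left open whether decidability survives when the probabilities must take rational values, the theory of the rationals being undecidable. Strictness settles this.

\begin{corollary}
Restricting $\mathcal P^*$ to probabilities with rational values changes neither the learners nor the sample complexity. In particular, Theorem \ref{thm} remains true.
\end{corollary}

\begin{proof}
A violation gives a solvable system \eqref{system}. Its solution set is open, so it contains a rational point, which defines a rational violation.
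\end{proof}

Next, we show that on infinite feature sets a bound on the supports does not suffice for arbitrary $\HH$, in either sense of the word ``decidable''. In particular, the conclusion of \cite{Ga} about EMX should be read as concerning a finite feature set. Part (i) is a halting reduction in the spirit of \cite{Ca}, and part (ii) is the argument of \cite{BD} with the size of the supports recorded.

\begin{proposition}\label{limits}
Let $\Y=\{0,1\}$.
\begin{itemize}
\item[(i)] Take $\X=\mathbb N$, the $0$--$1$ loss, $\nb=2$ and $\epsilon=\delta=1/4$. No algorithm computes $m_{\HH}$ for $\HH=\{h_0,h_1\}$ from programs for $h_0$ and $h_1$.
\item[(ii)] Take $\X=[0,1]$, the class $\HH$ of indicators of finite sets, $L(a,y)=1-a$, $\nb=26$ and $\epsilon=\delta=1/3$. If ZFC is consistent, the statement $m_{\HH}\le17$ is independent of it.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $h_0=0$, and let $h_1(x)=1$ exactly when a given machine halts at step $x$. If it never halts, then $m_{\HH}=1$. Suppose it halts at step $x$, and that a potential $1$-learner returns $h_j$ on the sample $(x,0)$. Give mass $1/3$ to $(x,j)$ and $2/3$ to $(x,1-j)$. The excess loss is then $1/3$ with probability at least $1/3$, so $m_{\HH}>1$.

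(ii) We use two results from Sections 4 and 5 of the arXiv version of \cite{BD}. First, under the continuum hypothesis (CH) there is, for each $m$, a map from $m$-samples in $[0,1]$ to finite sets whose output misses expected mass at most $2/(m+1)$, for every finitely supported probability. Second, suppose that $\eta$ maps finite subsets of $\X$ to finite subsets of $\X$, and that every set $T$ of $j+2$ points satisfies $T\subseteq\eta(T')$ for some $T'\subsetneq T$. Then $|\X|\le\aleph_j$.

By the first result and Markov's inequality, CH implies $m_{\HH}\le17$. Conversely, let $G$ be a $(17,1/3,1/3)$-learner. Give all points the label $0$, identify hypotheses with finite sets, and put $\eta(T)=T\cup\bigcup_{S\in T^{17}}G(S)$. If $|T|=26$, the uniform probability on $T$ gives mass at least $2/3>17/26$ to $G(S)$ for some $S\in T^{17}$. So $G(S)$ contains a point $x\in T$ absent from $S$, and $T\subseteq\eta(T\setminus\{x\})$. The second result now gives $2^{\aleph_0}\le\aleph_{24}$. Both CH and $2^{\aleph_0}>\aleph_{24}$ are consistent with ZFC, if ZFC is consistent \cite{Je}.
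\end{proof}

In summary, the decidability found in \cite{Ga} does not require the decidability of real algebra. Failure of a learner is an open condition, and for each of the finitely many systems that describe it, one linear dependence determines a grid on which any failure must show.

\end{document}
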